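# When the Race for News Cannot Be Avoided: Expanders, Percolation and Approximate Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In Aldous's gossip game, agents pay to call their neighbors, and the value of an item of news depends on the rank in which one hears it. All spending on calls is socially wasted. We ask which networks force this waste, without assuming any symmetry. Calls have unit cost, the reward is a strictly decreasing Lipschitz function of rank, and we consider $\varepsilon$-Nash equilibria, with $\varepsilon\to0$, in which news does spread.

First let the agents use arbitrary random calling schedules, periodic in law and chosen independently in advance. For connected networks of bounded degree, we prove that an efficient equilibrium exists if and only if the network contains no expander of linear size.

Next restrict to Poisson calls with arbitrary rates. For networks of bounded average degree, we prove that every equilibrium is efficient if, for some $p$, the $p$-resistance between typical agents diverges. This covers all networks of polynomial growth and all bounded-degree networks that are planar or exclude a fixed minor. The tool is a bound on the window width of first passage percolation with arbitrary bounded directed rates.

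## 1 Introduction

Aldous [1] introduced a game in which information is valuable only to those who have it before others. Society would like the agents to communicate very slowly, but each agent is tempted to pay for a head start. By arguments that were partly heuristic, he found that selfish agents waste a fixed fraction of the reward on the complete graph and a vanishing fraction on the torus.

His analysis assumes a transitive network on which everyone follows the same simple calling rule. He asks what happens for more general strategies and for non-transitive networks, and discusses whether efficiency is inversely related to connectivity. This paper addresses those three questions.

### 1.1 The general framework

**Network communication model.** The agents are the $n$ vertices of a connected graph $G$. Items arrive at rate 1, each at a uniformly chosen agent, its *source*. An agent may call a neighbor at cost 1, and then learns every item that the neighbor knew strictly before the call.

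**Rewards.** The agent of rank $j$ for an item receives $R(j/n)$. Ties are ordered at random, and an agent who never learns the item receives nothing. The function $R$ is strictly decreasing on $[0,1]$, with Lipschitz constant $L$ and $R(1)=0$.

**Strategies.** A *schedule* is a random set of calls (time, neighbor), with finite mean number in each bounded time interval. A *profile* gives each agent a schedule. The schedules are independent of each other and of the items, and their laws are invariant under a time shift by some common period $H$, which is arbitrary. In a *Poisson strategy*, agent $x$ calls each neighbor $y$ at the times of a Poisson process of some rate $\theta_{xy}\ge0$.

Consider an item arriving at a uniform time in $[0,H)$. Write $T_x$, $j_x$ and $\rho_x$ for the receipt time, rank and reward of agent $x$. Write $\kappa_x$ for his mean number of calls per unit time. His payoff is $\mathbb E\rho_x-\kappa_x$.

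A profile is *live* if almost surely each item reaches all agents, with at most one exception. This is essentially the assumption made in [1], and it excludes the profile in which nobody calls. In a live profile the average payoff is $n^{-1}\sum_jR(j/n)-\kappa$, where
$$\kappa=\frac1n\sum_x\kappa_x .$$
So $\kappa$ is exactly the waste.

An *$\varepsilon$-equilibrium* is a live profile in which no agent can gain more than $\varepsilon$ by switching to another schedule of the same period. A *Poisson $\varepsilon$-equilibrium* is defined in the same way, with both the profile and the deviations restricted to Poisson strategies. Section 5.1 shows that these exist for every $\varepsilon>0$, and that exact Poisson Nash equilibria are automatically live.

Along a sequence of networks with $n\to\infty$, an *asymptotic equilibrium* is a sequence of $\varepsilon_n$-equilibria with $\varepsilon_n\to0$. It is *efficient* if $\kappa\to0$.

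Throughout, $X,Z$ are independent uniform agents. The positive constants $c,C$ may change from line to line and may depend on $R$.

### 1.2 Methodology

Without symmetry one cannot solve the first-order condition used in [1]. We instead test a profile against explicit deviations by a single agent, called **ego** as in [1].

The most that **ego** can achieve is to learn each item just after his earliest neighbor does. Thus everything depends on how many agents learn an item while it is waiting next door to him. On an expander this number must often be of order $n$. On other networks we either arrange for it to be small or show that the randomness of Poisson calls makes it small.

### 1.3 Summary of results

#### 1.3.1 General schedules

For $0<\alpha\le1$, say that $G$ *contains an $\alpha$-expander* if there are a set $U$ of at least $\alpha n$ agents and symmetric weights $\mu_{xy}\ge0$ on the edges within $U$ such that $\sum_y\mu_{xy}\le1$ for each $x$, and
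$$\sum_{x\in U\setminus A,\ y\in A}\mu_{xy}\ge\alpha|A|\qquad\text{for all }A\subset U\text{ with }|A|\le|U|/2 .$$
For bounded degrees this is, up to the value of $\alpha$, the usual notion of an expander subgraph of linear size. The complete graph contains a $\frac12$-expander.

The *bandwidth* $\mathrm{bw}(G)$ is the least $b$ such that the agents can be numbered $1,\dots,n$ with neighbors differing by at most $b$.

**Theorem 1.**

(a) For each $\alpha$ there is $c(\alpha)>0$ with the following property. If $G$ contains an $\alpha$-expander and $n\ge8/\alpha^2$, then every $\varepsilon$-equilibrium, and every Poisson $\varepsilon$-equilibrium, has $\kappa+\varepsilon\ge c(\alpha)$.

(b) Every $G$ has an $\varepsilon$-equilibrium with $\kappa+\varepsilon\le C(\mathrm{bw}(G)/n)^{1/4}$.

(c) For a sequence of networks with bounded degrees and $n\to\infty$, the following are equivalent:

1. there is an efficient asymptotic equilibrium;
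2. for each $\alpha>0$, only finitely many of the networks contain an $\alpha$-expander;
3. $\mathrm{bw}(G)/n\to0$.

The profile in (b) consists of calls at regular intervals, timed by a common clock. It resists every deviation, even by an agent who observes the whole system.

#### 1.3.2 Poisson strategies

For $1\le p<\infty$ and a function $\phi$ on the agents, let $\|\nabla\phi\|_p^p=\sum_{\{x,y\}\in E(G)}|\phi(x)-\phi(y)|^p$. Define
$$D_p(x,z)=\max\{\phi(z)-\phi(x):\|\nabla\phi\|_p\le1\}.$$
Thus $D_2^2$ is the effective resistance and $D_p^p$ is the $p$-resistance.

**Theorem 2.** Let $G$ have average degree $\bar\Delta$. For all $p,D\ge1$ and $\varepsilon\le1$, every Poisson $\varepsilon$-equilibrium satisfies
$$\kappa\le\varepsilon+C\bar\Delta\,D^{-c/p}+C\,\mathbb P\big(D_p(X,Z)<D\big).$$

**Corollary 3.** Every Poisson asymptotic equilibrium is efficient in each of the following cases.

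1. The degrees are bounded and the networks exclude a fixed minor, for instance by being planar.
2. The average degree is bounded, and the graph distance satisfies $\log \mathrm{dist}(X,Z)/\sqrt{\log n}\to\infty$ in probability.
3. For fixed $B$ and $d$, all balls of radius $r\ge1$ have at most $Br^d$ agents. Here $\kappa\le\varepsilon+C_{B}\,n^{-c/d^2}$.

No two agents need behave alike, so case 3 says something new even on the torus of [1]. Case 1 includes networks of exponential growth, such as binary trees.

#### 1.3.3 The window width

Give each directed edge $(x,y)$ of $G$ an independent exponential weight of rate $\theta_{xy}$, omitting edges of rate zero. Let $T(x,v)$ be the least weight of a directed path from $x$ to $v$. Under Poisson calls, the times taken by an item with source $v$ to reach the agents $x$ are jointly distributed as the $T(x,v)$.

**Theorem 4.** Suppose $\sum_y\theta_{xy}\le1$ for every $x$. Let $x,z,v$ be at pairwise $D_p$-distance at least $D$, with $v$ reachable from $x$ and from $z$. Then
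$$\sup_t\ \mathbb P\big(T(x,v)-T(z,v)\in[t,t+1]\big)\le C D^{-c/p},$$
where $c$ and $C$ are absolute constants.

The game requires this uniformity over all rates, because the agents choose the rates. It also requires $p>2$, since ordinary resistance is bounded on tori of dimension three or more.

#### 1.3.4 Plan of paper

Sections 2 and 3 prove Theorem 1. Section 4 proves Theorem 4 and can be read on its own. Section 5 deduces Theorem 2 and Corollary 3, and Section 6 discusses earlier work.

### 1.4 Variant models and questions

We do not settle the following.

- The equilibria of Theorem 1(b) are approximate. Can they be made exact?
- What replaces Theorem 1(c) for unbounded degrees? Parts (a) and (b) still hold, but need not cover all cases.
- What happens if agents share private randomness, or react to what they hear? The proof of Theorem 1(a) does not allow either.
- Theorem 2 gives a sufficient condition for all Poisson equilibria to be efficient. Is there a necessary and sufficient one?

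### 1.5 Conclusions

For unit costs and bounded degrees, connectivity does obstruct efficiency, and the relevant kind of connectivity is expansion. Diameter does not decide the matter. The product of a bounded-degree expander on $m$ vertices with a path of length $\log m$ has logarithmic diameter, yet it has an efficient asymptotic equilibrium. An expander on $n/2$ vertices with a path of length $n/2$ attached has linear diameter, yet it has none.

## 2 Networks containing an expander

### 2.1 A deviation that imitates the crowd

For neighbors $x,y$ put
$$m_{xy}=1+\#\{z:\ T_z<T_x,\ T_z\le T_y\}.$$
This is the rank that $x$ would have if he won all ties and also heard from $y$ without delay. In particular $m_{xy}\le j_x$.

**Lemma 5.** In an $\varepsilon$-equilibrium or a Poisson $\varepsilon$-equilibrium, for all neighbors $x,y$, integers $K\ge1$ and $\delta\in(0,1)$,
$$\mathbb E\big[R(m_{xy}/n)-\rho_x\big]\le\varepsilon+K\kappa+L\big(\sqrt\delta+e^{-K\delta}\big).$$

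*Proof.* Let $x$ be **ego**. He draws $K$ independent uniform agents and simulates a fresh copy of the schedule of each. Let $\Pi$ be the set of all call times in these copies. He keeps his own calls, adds a call to $y$ at each time in $\Pi$, and moves all these calls earlier by a small amount $s>0$.

The extra cost is at most $K\kappa$ per unit time. If the profile is Poisson, the deviation is a mixture of Poisson strategies. So in both cases it gains at most $\varepsilon$.

All times $T_z$ below refer to the original profile. Let $t^*$ be the first point of $\Pi$ strictly after $T_y$, or $\infty$ if there is none. Put $S=\min(T_x,t^*)$ if $T_y<T_x$, and $S=T_x$ otherwise.

Suppose that $S<\infty$ and $x$ is not the source. For all sufficiently small $s$, **ego** now learns the item strictly before $S$. Any agent $z$ who learns it no later than he does is reached by a chain of calls avoiding **ego**, so $T_z<S$. His new rank is therefore at most
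$$1+\#\{z:T_z<S\}\ \le\ m_{xy}+\#\{z:T_y<T_z<t^*\}.$$
The corresponding lower bound on his reward is trivial when $x$ is the source. It is also trivial when $S=\infty$, since the left side is then $n$. By Fatou's lemma as $s\downarrow0$, it remains to prove
$$\frac1n\sum_z\mathbb P(T_y<T_z<t^*)\le\sqrt\delta+e^{-K\delta}.\tag{1}$$

Let $\sigma_z(t)\in(t,\infty]$ be the time of the first call of $z$ after $t$. Let $q(t)$ be a $\delta$-quantile of $\sigma_Z(t)$, so that
$$\mathbb P(\sigma_Z(t)<q(t))\le\delta\le\mathbb P(\sigma_Z(t)\le q(t)).$$
Put $g_z(t)=\mathbb P(\sigma_z(t)<q(t))$ and $g_z(\infty)=0$. Then $n^{-1}\sum_zg_z(t)\le\delta$ for every $t$. Since $\Pi$ is independent of $T_y$,
$$\mathbb P\big(T_y<\infty,\ t^*>q(T_y)\big)\le e^{-K\delta}.$$

The time $T_y$ may depend on the schedule of $z$, so the remaining step needs some care. Fix $z\ne y$. Let $\mathcal G$ be generated by the item and all schedules other than that of $z$. Let $T_y^z$ be the receipt time of $y$ when $z$ makes no calls. This is $\mathcal G$-measurable, and it equals $T_y$ on the event $B_z=\{T_y<T_z\}$.

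If $T_y<T_z<q(T_y)$, then $B_z$ occurs and $z$ makes a call in $(T_y^z,q(T_y^z))$. Given $\mathcal G$, the probability of this is at most
$$\min\{\mathbb P(B_z\mid\mathcal G),\,g_z(T_y^z)\}\le\big(\mathbb P(B_z\mid\mathcal G)\,g_z(T_y^z)\big)^{1/2}.$$
By Jensen's inequality the unconditional probability is at most
$$\big(\mathbb E[1_{B_z}g_z(T_y^z)]\big)^{1/2}\le\big(\mathbb E\,g_z(T_y)\big)^{1/2}.$$
The average over $z$ is at most $\sqrt\delta$, which proves (1). ∎

### 2.2 Analysis of the rank-based reward game

We prove Theorem 1(a). Let $U,\mu$ be an $\alpha$-expander and put $u=|U|\ge8$. Fix a realization of the receipt times. We claim that there are a time $t$ and a set of ordered pairs $(x,y)$, of total $\mu$-weight at least $\alpha u/4$, each satisfying
$$T_x>t,\qquad m_{xy}\le1+\#\{z:T_z\le t\}.$$

Suppose first that more than $u/4$ members of $U$ share a receipt time. Take $t$ just before that time, and take all pairs in which $x$ is one of these members. Expansion applied to singletons gives $\sum_y\mu_{xy}\ge\alpha$, so the weight is large enough.

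Otherwise, for some $t$ the set $A=\{y\in U:T_y\le t\}$ has size between $u/4$ and $u/2$. Take the pairs with $x\in U\setminus A$ and $y\in A$. This proves the claim.

Discard the pairs in which $x$ is among the first $\lfloor\alpha u/8\rfloor$ agents ranked after time $t$. The remaining pairs have weight at least $\alpha u/8$, and each satisfies
$$j_x-m_{xy}\ge\lfloor\alpha u/8\rfloor\ge\alpha^2n/16 .$$
Let $r_0>0$ be the minimum of $R(s)-R(s+\alpha^2/16)$ over $0\le s\le1-\alpha^2/16$. Since $R(m_{xy}/n)\ge\rho_x$ for all pairs,
$$\frac1u\sum_{x,y}\mu_{xy}\big[R(m_{xy}/n)-\rho_x\big]\ge\frac{\alpha r_0}8 .$$
Take expectations and apply Lemma 5, using $\sum_{x,y}\mu_{xy}\le u$. Choose $\delta$ and then $K$ so that $L(\sqrt\delta+e^{-K\delta})\le\alpha r_0/16$. We obtain $\varepsilon+K\kappa\ge\alpha r_0/16$, as required. ∎

## 3 Networks without an expander

### 3.1 Regular calls with staggered phases

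We prove Theorem 1(b). Put $\beta=\mathrm{bw}(G)/n\ge1/n$. Cut an optimal numbering into consecutive groups of $\mathrm{bw}(G)$ agents. This gives an integer-valued function $f$ that changes by at most 1 along each edge and takes each value at most $\beta n$ times.

**Strategy.** Take $H=n^2$, and measure time in units of $H$. For a parameter $\lambda\in(0,1)$, agent $x$ calls all his neighbors at the times
$$\lambda f(x)+k,\qquad k\in\mathbb Z .$$
This profile is live, and every agent has $\kappa_x\le1/n$.

The point of the construction is that $\lambda$ shifts the receipt times without changing the routes. Let the item arrive at $v$ at time $t$. For $x\ne v$ write $T_x=\lambda f(x)+k_x$. If $y\neq v$ is a neighbor of $x$, then the first call of $x$ after $T_y$ has index
$$k_y\ \text{ if }f(x)=f(y)+1,\qquad k_y+1\ \text{ otherwise.}$$
This rule does not involve $\lambda$.

Now put $k_*=\lfloor t-\lambda f(v)\rfloor+1$. The first call after $t$ by a neighbor $x$ of the source has index

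- $k_*$, if $f(x)=f(v)$;
- $k_*$ or $k_*-1$, if $f(x)=f(v)+1$;
- $k_*$ or $k_*+1$, if $f(x)=f(v)-1$.

In each line the index is the same for all such $x$, so there are at most four patterns. Hence there are four integer-valued functions $N_i(v,\cdot)$, not depending on $\lambda$ or $t$, such that for some $i$
$$T_x-T_z=\lambda\big(f(x)-f(z)\big)+N_i(v,x)-N_i(v,z)\qquad\text{for all }x,z\ne v .\tag{2}$$

Choose $\lambda$ uniformly at random. If $f(x)\ne f(z)$, then (2) shows that $|T_x-T_z|\le1$ has probability at most $8/|f(x)-f(z)|$. Also $\mathbb P(|f(X)-f(Z)|<\beta^{-1/2})\le3\sqrt\beta$. So there is a fixed $\lambda$ for which
$$\mathbb P(|T_X-T_Z|\le1)\le3\sqrt\beta+8\sqrt\beta+2/n\le13\sqrt\beta .$$
Let $M$ be the largest fraction of agents whose receipt times lie in one closed interval of length 1. Then $\mathbb EM^2\le13\sqrt\beta$, so $\mathbb EM\le4\beta^{1/4}$.

### 3.2 Analysis of the rank-based reward game

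Let **ego** be any agent $x$ other than the source, and let $t_0$ be the first time at which a neighbor of his knows the item. Neither $t_0$ nor the set of agents informed by time $t_0$ depends on what **ego** does. Whatever he does, all those agents rank ahead of him.

If he follows the profile, he learns the item by time $t_0+1$. His rank then exceeds the size of that set by at most $Mn$. So a deviation raises his expected reward by at most $L\,\mathbb EM$, and it saves at most $1/n$ in calls. This proves (b). ∎

### 3.3 Expansion and bandwidth

In Theorem 1(c), part (a) gives $1\Rightarrow2$ and part (b) gives $3\Rightarrow1$. The implication $2\Rightarrow3$ is due to Böttcher, Pruessmann, Taraz and Würfl [5]. We include a short proof.

Suppose that $G$ has maximum degree $\Delta$ and contains no $\alpha$-expander. Start with one part containing all agents. If some part $U$ has at least $\alpha n$ agents, the weights $1/\Delta$ on its edges must fail the expansion condition. So there is $A\subset U$ with $|A|\le|U|/2$ and fewer than $\alpha\Delta|A|$ edges to $U\setminus A$. Split $U$ accordingly, and repeat until all parts have fewer than $\alpha n$ agents.

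Each agent lies on the side $A$ at most $1+\log_2(1/\alpha)$ times. So the set $S$ of endpoints of cut edges has size at most $2\alpha\Delta(1+\log_2(1/\alpha))n$.

Fix $k$. Give each part a label $g\in\{1,\dots,k\}$, so that each label is carried by at most $(1/k+\alpha)n$ agents. The function $f=\min(g,\mathrm{dist}(\cdot,S))$ changes by at most 1 along each edge. It takes each value at most
$$(1/k+\alpha)n+(\Delta+1)^k|S|$$
times. Numbering the agents in order of $f$ bounds the bandwidth by twice this quantity. Let $n\to\infty$, then $\alpha\to0$, then $k\to\infty$. ∎

## 4 First passage percolation on a general network

We prove Theorem 4 by constructing a random motion on the space of weights that shortens the geodesic. The motion increases the probability of any event at relative rate at most 1, yet it reduces the passage time at high speed. These two properties prevent the passage time from concentrating. The speed is built up by a small gain at each of many scales.

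Paths are directed and self-avoiding. Geodesics are almost surely unique, and any ties are broken by a fixed rule.

### 4.1 Reduction to one end of the geodesic

**Proposition 6.** Let $\phi\ge0$ satisfy $\phi(x)=0$, $\phi(v)\ge1$ and $\|\nabla\phi\|_p\le\delta$. Let $\gamma$ be the geodesic from $x$ to $v$, and let $\gamma_1$ be its part up to the first vertex with $\phi\ge1$. Put $W=T(x,v)-T(z,v)$. For every $t$, the event
$$\mathcal E=\{W\in[t,t+1],\text{ and the geodesic from }z\text{ to }v\text{ uses no edge of }\gamma_1\}$$
has probability at most $C\delta^{c/p}$.

*Deduction of Theorem 4.* For each ordered pair $(y,y')$ from $\{x,z,v\}$, choose $\phi_{yy'}$ with $\phi_{yy'}(y)=0$, $\phi_{yy'}(y')=1$ and $\|\nabla\phi_{yy'}\|_p\le1/D$. Put
$$\phi=\max(2\phi_{xz},\,\phi_{xv},\,0),\qquad\phi'=\max(2-2\phi_{xz},\,\phi_{zv},\,0).$$
These satisfy the hypotheses at $x$ and at $z$ respectively, with $\delta=3/D$. The sets $\{\phi<1\}$ and $\{\phi'<1\}$ are disjoint.

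The two geodesics to $v$ coincide from their first common vertex $y$ onward. If the geodesic from $z$ uses an edge of $\gamma_1$, then $\phi(y)<1$. If the corresponding event occurs with $x$ and $z$ interchanged, then $\phi'(y)<1$. These cannot both happen, so two applications of the proposition prove the theorem. ∎

### 4.2 Blocks and paths

Put $\epsilon_k=100^{-k}$, and let $k_0$ be the least integer with $\epsilon_{k_0}\le\delta$. We may assume $k_0\ge\max(p,100)$, since otherwise the proposition holds by taking $C$ large.

Call $\phi(y)$ the *level* of $y$. For a directed edge $e$, let $|e|$ be the absolute difference of the levels of its ends. Then $|e|\le\delta$ and $\sum_e|e|^p\le2\delta^p\le2/3$. In particular,
$$\#\{e:|e|\ge\epsilon_k\}\le100^{kp}.\tag{3}$$
Say that $e$ *meets* an interval if the closed interval between the levels of its ends does.

Let $\mathcal F_s$ be generated by the weights of edges with both ends at levels below $s$. An *$s$-path* is a path from $x$ whose last vertex, and no other, has level at least $s$. If a path $\pi$ from $x$ reaches level $s$, write $\pi_s$ for the $s$-path with which it begins.

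The *root block* is $[0,1]$. The *core* of a block $I=[a,b]$ is its closed middle third. Divide the core into four equal *children* $I_i=[a_i,b_i]$, numbered from left to right. Generation $k$ has $4^k$ blocks, each of length $12^{-k}$.

Let $I$ have generation $k$, and let $\pi$ be a $b$-path.

- We call $\pi$ *admissible* for $I$ if every edge of $\pi$ that meets $I$ has $|e|<\epsilon_{k-1}$.
- We call $I$ *terminal* for $\pi$ if some edge of $\pi$ meets the core and has $|e|\ge\epsilon_k$. The first such edge is the *marked edge*.

Every 1-path is admissible for the root. If $I$ is not terminal for $\pi$, then $\pi_{b_i}$ is admissible for $I_i$. A terminal block has $k\ge k_0$. Since the graph is finite, all blocks of sufficiently large generation are terminal for all paths.

Suppose $\pi$ is admissible and $I$ is terminal. Since $2^k\epsilon_{k-1}\le12^{-k}/3$, the marked edge and the next $2^k-1$ edges of $\pi$ have all their ends at levels in $(a,b)$. Call these $2^k$ edges the *marked segment*.

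For a block $J$ and an edge $e$, let $\Gamma_J(e)$ be the lightest path from $x$ to the tail of $e$ among those whose levels stay below $\max J$, if there is one. It is $\mathcal F_{\max J}$-measurable. For an $a$-path $\sigma$, define
$$N_I(\sigma)=\sum_{J}|J|\sum_e|e|^p\,1\{\Gamma_J(e)\text{ begins with }\sigma\},$$
where $J$ ranges over $I$ and all its descendants. The lengths of all blocks sum to $3/2$, so $N_I\le1$. For each child,
$$\sum_{\pi:\ \pi_a=\sigma}N_{I_i}(\pi)\le N_I(\sigma),\tag{4}$$
where the sum is over $a_i$-paths.

Set $A=10^4p$ and $\tau=3A$. Recall that $b_2=a_3$. Call a $b_2$-path $\pi$ *heavy* for $I$ if
$$N_{I_3}(\pi)>e^{-A}\sum_{\pi':\ \pi'_a=\pi_a}N_{I_3}(\pi'),$$
where the sum is over $b_2$-paths. This event is $\mathcal F_{b_3}$-measurable. At most $e^A$ heavy paths begin with any given $a$-path. By (4),
$$\pi\text{ not heavy}\quad\Longrightarrow\quad N_{I_3}(\pi)\le e^{-A}N_I(\pi_a).\tag{5}$$

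### 4.3 Construction of the motion

Fix $h\in(0,1]$. Let $\Phi$ multiply $r$ specified weights by $(1+h)^{-1/r}$. Exponential densities are decreasing, so the law of $\Phi\omega$ has a density $\varrho\le1+h$ with respect to the law of the weights $\omega$. This density depends only on the $r$ specified weights.

For a bounded function $w\ge0$, the operator $F\mapsto w\,(F\circ\Phi-F)$ has the adjoint
$$g\mapsto\varrho\cdot(wg)\circ\Phi^{-1}-wg$$
with respect to $\mathbb P$.

Let $\mathcal L$ be a finite sum of such operators, with $\mathcal L^*1\le1$. Put $S_s=\exp(s(\mathcal L^*-1))$, acting on bounded functions. The operator $\mathcal L^*$ is a positive operator minus a bounded multiplication operator, so $S_s$ preserves positivity. Moreover $\frac d{ds}S_s1=S_s(\mathcal L^*1-1)\le0$, so $S_s1\le1$. If $\mathcal L$ moves none of the weights generating $\mathcal F_a$, then it annihilates $\mathcal F_a$-measurable functions. By duality,
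$$\mathbb E[S_sg\mid\mathcal F_a]=e^{-s}\,\mathbb E[g\mid\mathcal F_a].\tag{6}$$

For each block $I=[a,b]$ and each admissible $b$-path $\pi$, we construct such an operator $\mathcal L_I^\pi$ with three properties:

- it moves only edges of $\pi$ with both ends at levels in $(a,b)$;
- its coefficients are $\mathcal F_b$-measurable;
- $(\mathcal L_I^\pi)^*1\le1$.

**Terminal blocks.** Let $\Phi_I$ multiply the $r=2^k$ weights of the marked segment by $(1+h)^{-1/r}$. Put
$$\mathcal L^\pi_IF=h^{-1}(F\circ\Phi_I-F).$$
Then $(\mathcal L^\pi_I)^*1=(\varrho-1)/h\le1$.

**Other blocks.** Let $\mathcal L_i$ be the operator for $I_i$ and $\pi_{b_i}$. Let $S_s$ be the semigroup belonging to $\mathcal L_2$, and let $g$ be the indicator that $\pi_{b_2}$ is heavy for $I$. Define
$$\psi=\frac1\tau\int_0^\tau S_sg\,ds,\qquad\eta=\frac{g-S_\tau g}\tau .$$
Both functions are $\mathcal F_{b_3}$-measurable and depend on the path only through $\pi_{b_2}$. They satisfy
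$$0\le\psi\le1,\qquad|\eta|\le1/\tau,\qquad\mathcal L_2^*\psi=\psi-\eta .$$
Now put
$$\mathcal L_I^\pi=\tfrac15\big[\mathcal L_1+(1+\psi)\mathcal L_2+\mathcal L_3+(2-\psi+\eta)\mathcal L_4\big].\tag{7}$$
The last coefficient is positive and does not depend on the weights moved by $\mathcal L_4$. Therefore
$$(\mathcal L_I^\pi)^*1\le\tfrac15\big[1+(1+\psi-\eta)+1+(2-\psi+\eta)\big]=1 .$$
The other two properties are immediate.

The four coefficients in (7) sum to $1+\eta/5$. So the construction gains speed wherever $\eta>0$.

### 4.4 The gain along the geodesic

For a 1-path $\pi$, expand (7) from the root down to the terminal blocks:
$$\mathcal L^\pi=\sum_Jw_J\mathcal L_J,\qquad\Lambda(\pi)=\sum_Jw_J .$$

**Lemma 7.** Outside an event of probability at most $e^{-k_0}$, we have $\Lambda(\gamma_1)\ge\exp(k_0/(12\tau))$.

*Proof.* For a block $I=[a,b]$ and an $a$-path $\sigma$, let $Y_I(\sigma)$ be the sum of the functions $S_\tau g$ over all $b_2$-paths that begin with $\sigma$ and are admissible for $I_2$. Each path contributes its own $S_\tau$ and $g$. At most $e^A$ of these paths are heavy in any configuration, so (6) gives
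$$\mathbb E[Y_I(\sigma)\mid\mathcal F_{b_1}]\le e^{A-\tau}.$$
Say that $I$ *fails* for a path beginning with $\sigma$ if $Y_I(\sigma)>1/2$. This event is $\mathcal F_b$-measurable. Given $\mathcal F_{b_1}$, its probability is at most $2e^{-2A}\le e^{-A}$.

Fix a block $J$ of generation $k\ge k_0$ and an edge $e$ with $|e|\ge\epsilon_k$. Suppose that $\Gamma_J(e)$ exists and reaches level $\min J$. Consider the ancestors $I$ of $J$ for which $J\subseteq I_1$, in order of increasing size. For each of them, $\Gamma_J(e)$ and the failures of the smaller ancestors are $\mathcal F_{b_1}$-measurable. Hence any $m$ specified such ancestors all fail for $\Gamma_J(e)$ with probability at most $e^{-Am}$.

By (3), the probability that more than $k/1000$ of them fail, for some $J$ and $e$, is at most
$$\sum_{k\ge k_0}4^k\cdot100^{kp}\cdot2^k\,e^{-10pk}\le\sum_{k\ge k_0}e^{-3k}\le e^{-k_0}.$$
Fix a configuration outside this event, and take $\pi=\gamma_1$.

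Consider any descent from the root to a terminal block $J$, with generation $k$ and marked edge $e$. Since $\gamma$ is a geodesic, $\Gamma_J(e)$ is an initial part of $\gamma$, and it reaches level $\min J$. This has two consequences.

1. At most $k/1000$ steps of the descent go from a block that fails for $\gamma$ to its first child.
2. At most $k/1000$ steps go from a block for which $\gamma_{b_2}$ is not heavy to its third child.

The first follows from our choice of configuration. For the second, (4) shows that $N_I(\gamma_a)$ does not increase along the descent. It starts at no more than 1 and ends at no less than $12^{-k}100^{-kp}\ge e^{-8pk}$. By (5), each step in question multiplies it by at most $e^{-A}$. So there are at most $8pk/A\le k/1000$ such steps.

Now choose a random descent, moving to each child with probability proportional to its coefficient in (7). Write $E_Q$ for expectation over this choice. Then
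$$\Lambda(\gamma_1)=E_Q\prod_I(1+\eta_I/5),$$
where the product is over the non-terminal blocks visited.

Call such a block *bad* if it fails for $\gamma$ or if $\gamma_{b_2}$ is not heavy for it. The first and third children are each chosen with probability at least $1/6$. So statements 1 and 2 give
$$E_Q[\text{number of bad blocks visited}]\le\tfrac{12}{1000}E_Q[k].$$
At a block that is not bad, $\eta\ge1/(2\tau)$, so $\log(1+\eta/5)\ge1/(11\tau)$. At every block, $\log(1+\eta/5)\ge-1/(4\tau)$. Jensen's inequality now yields
$$\log\Lambda(\gamma_1)\ge\frac1\tau\Big(\frac1{11}-\frac12\cdot\frac{12}{1000}\Big)E_Q[k]\ge\frac{k_0}{12\tau}.\qquad∎$$

### 4.5 Proof of Proposition 6

We first show that marked segments are not too light. A given path with $r$ edges has weight at most $s$ with probability at most $s^r/r!$ times the product of its rates. Summed over all such paths from a given vertex, these products total at most 1.

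Take $s=r/10$, so that $s^r/r!\le e^{-r}$, and use (3). Outside an event of probability at most
$$\sum_{k\ge k_0}100^{kp}e^{-2^k}\le e^{-k_0},$$
every possible marked segment with $r$ edges has weight at least $r/10$. Since $h/(4r)\le1-(1+h)^{-1/r}\le h/r$, the map $\Phi_J$ then reduces the weight of that segment by an amount between $h/40$ and $h\max_e\omega_e$.

Let $\chi$ equal 1 up to $t-1$, equal 0 from $t+1$ on, and be linear in between. For each 1-path $\pi$ put
$$F_\pi=1\{\gamma_1=\pi\}\,\chi(W).$$
Reducing weights on $\gamma$ keeps it a geodesic, and reduces $T(z,v)$ by no more than it reduces $T(x,v)$. Hence no map $\Phi_J$ occurring in $\mathcal L^\pi$ decreases $F_\pi$, and so $\mathcal L^\pi F_\pi\ge0$ almost surely. On the other hand,
$$\sum_\pi\mathbb E[\mathcal L^\pi F_\pi]=\sum_\pi\mathbb E[F_\pi\,(\mathcal L^\pi)^*1]\le\sum_\pi\mathbb EF_\pi\le1.\tag{8}$$

Let $B_h$ be the event that $h\max_e\omega_e$ is less than both 1 and the gap between the two lightest paths from $z$ to $v$. (The gap is infinite if there is only one path.) Then $\mathbb P(B_h)\to1$ as $h\to0$.

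On $\mathcal E\cap B_h$, the maps $\Phi_J$ belonging to $\pi=\gamma_1$ leave $T(z,v)$ unchanged. Outside the two exceptional events, each of them therefore increases $F_\pi$ by at least $h/80$. It follows that $\mathcal L^\pi F_\pi\ge\Lambda(\gamma_1)/80$ there. By (8) and Lemma 7,
$$\mathbb P(\mathcal E)\le80\,e^{-k_0/(12\tau)}+2e^{-k_0}+\mathbb P(B_h^c).$$
Let $h\to0$. Since $\tau=3\cdot10^4p$ and $100^{-k_0}\le\delta$, the proposition follows. ∎

## 5 Poisson strategies on networks with large resistance

### 5.1 Existence and liveness

Let $T^x_y$ be the receipt time of $y$ when $x$ makes no calls, and let $t_j$ be the $j$-th smallest of these times over $y\ne x$. Given that $x$ is not the source, for $j<n$,
$$\mathbb P(j_x\le j)=1-\mathbb E\exp\Big(-\sum_y\theta_{xy}(t_j-T_y^x)^+\Big),$$
where terms with $T_y^x=\infty$ or $\theta_{xy}=0$ are omitted. The expected reward is a positive combination of these probabilities, plus a constant. So it is increasing and concave in the agent's own rates.

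Restrict all rates to $[\theta_0,R(0)+1]$, where $0<\theta_0<1/n$. The payoffs are then continuous, and Kakutani's theorem gives an equilibrium of the restricted game. It is live. Rates above the upper limit give payoff at most $-1$, and raising rates to the lower limit costs at most $n\theta_0$. So this profile is a Poisson $n\theta_0$-equilibrium.

Now consider an exact Poisson Nash equilibrium, and suppose that items from some source miss at least two agents. One of the missed agents is adjacent to an agent who is reached. By calling that neighbor at an arbitrarily small rate, he gains at least $R(1-1/n)/n>0$. This is impossible, so exact equilibria are live.

### 5.2 Analysis of the rank-based reward game

*Proof of Theorem 2.* An agent can secure a nonnegative payoff by never calling. Hence every agent's total rate is at most $R(0)+1$. After a change of time scale, Theorem 4 applies. Averaging over $X$, $Z$ and the source gives, for $s\ge0$,
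$$\mathbb P(T_X<T_Z\le T_X+s)\le C(1+s)D^{-c/p}+3\,\mathbb P(D_p(X,Z)<D).\tag{9}$$

Let **ego** be $x$, and let him replace his strategy by fresh Poisson calls to each neighbor at rate $\nu\le1$. If he is the source, or if $T_x=\infty$, he loses no reward. Otherwise his earliest neighbor learns the item before $T_x$, at a time that the deviation does not affect. So **ego** now learns it by time $T_x+\xi$, where $\xi$ is an independent exponential variable of rate $\nu$.

Every agent $z$ now ahead of him is reached without his help, so $T_z\le T_x+\xi$. His rank therefore increases by at most $\#\{z:T_x<T_z\le T_x+\xi\}$. The equilibrium condition gives
$$\kappa_x\le\varepsilon+\nu\deg(x)+L\,\mathbb P(T_x<T_Z\le T_x+\xi).$$
Averaging over $x$ and using (9),
$$\kappa\le\varepsilon+\nu\bar\Delta+C\nu^{-1}D^{-c/p}+C\,\mathbb P(D_p(X,Z)<D).$$
Take $\nu=D^{-c/(2p)}$. ∎

*Proof of Corollary 3.* For case 1 we use the following theorem: every local weak limit of finite graphs with uniformly bounded degrees and a fixed excluded minor is almost surely recurrent. It is due to Benjamini and Schramm [3] for planar graphs; see Lee [12] for the general case.

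Pass to a subsequence that converges locally. In the limit graph, the resistance from the root to distance $r$ tends to infinity with $r$. That resistance is determined by the ball of radius $r$, and $\mathbb P(\mathrm{dist}(X,Z)\le r)\to0$ for each fixed $r$. Hence $D_2(X,Z)\to\infty$ in probability, and Theorem 2 applies with $p=2$.

For the other cases take $1<\ell\le n$ and $p=4\log n/\log\ell$. The function $\mathrm{dist}(x,\cdot)$ has gradient norm at most $n^{2/p}=\sqrt\ell$. So $\mathrm{dist}(x,z)\ge\ell$ implies $D_p(x,z)\ge\sqrt\ell$, and Theorem 2 gives
$$\kappa\le\varepsilon+C\bar\Delta\exp\Big(-c\,\frac{(\log\ell)^2}{\log n}\Big)+C\,\mathbb P(\mathrm{dist}(X,Z)<\ell).$$
Case 2 follows. In case 3 we may assume $d\ge1$, and we take $\ell=n^{1/(2d)}$. The last probability is then at most $Bn^{-1/2}$, and $\bar\Delta\le B$. ∎

## 6 Related literature

The game, the meaning of efficiency, and the idea that the window width governs waste all come from Aldous [1]. Chatterjee and Durrett [7] gave a rigorous analysis of a continuum version of his percolation process with short and long range calls. We know of no published classification of networks for the game itself.

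The equivalence of non-expansion and sublinear bandwidth is from [5]. For a different game, one of local coordination, Hutchcroft, Rospuskova and Tamuz [11] also relate attainable welfare to network geometry.

Aldous [2] studied first-order concentration of passage times on general graphs, whereas Theorem 4 concerns fluctuations on the scale of a single call. Benjamini and Zeitouni [4] proved that point-to-sphere fluctuations are tight on certain graphs of exponential growth.

Divergence of fluctuations on $\mathbb Z^2$ is due to Pemantle and Peres [14] and to Newman and Piza [13]. Chatterjee [8] and Elboim [10] obtain lower bounds by deterministic perturbations of the weights, whose cost is a quadratic energy. That method corresponds to $p=2$. The perturbation in Section 4 depends on both the path and the weights, and this is what allows every finite $p$.

Three older ideas influenced that construction. Combining two motions into a faster one is analogous to the chain decomposition of de Bruijn, Tengbergen and Kruyswijk [6]. The recursion over scales was suggested by the hierarchical lattices of Derrida and Griffiths [9]. The count of steps that are not heavy is the heavy-path argument of Sleator and Tarjan [15].
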